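# Convex discrete time models of arbitrary order for systems with convex dynamics

Claude

*Autonomous unpublished manuscript*

Abstract— **Tube-based successive convexification relies on discrete time models with componentwise convex equations, which are usually obtained by low order discretization. We show that convexity need not limit accuracy. Let $f(\dot x,x,u)=0$ be a differentiable, componentwise convex system with $n$ states, with $\partial f/\partial\dot x$ invertible at its solutions. On a bounded convex region, and for a short enough sampling interval $h$, its exact sampled dynamics are the zero set of $n$ convex functions of $(x^+,x,u)$. The same holds for every Runge-Kutta method with positive weights. For explicit dynamics whose state Jacobian has 1-norm at most $L$, an exact convex model exists if $hL<\ln4$, and an explicit one exists after a linear change of coordinates if $hL<\ln2$. Neither constant can be increased. An irreducible Runge-Kutta method preserves convexity under a step bound depending only on $L$ if and only if its weights are positive. Without a step bound its order is at most two, and the midpoint rule is the only symplectic example. For mechanical systems with convex, globally Lipschitz accelerations we obtain convex configuration-only variational models of every even order when $h^2L<1$. We also give a tube scheme for implicit convex models which keeps every iterate feasible, given a feasible seed.**

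## I. Introduction

Optimization-based control of a nonlinear system is most dependable when each iteration solves a convex program and returns a feasible trajectory. Tube methods achieve this when the discrete time dynamics are componentwise convex, or are a difference of convex functions [1], [2], [3]. The linearization error of a convex function is nonnegative, and its maximum over a polytope occurs at a vertex, so no precomputed error bounds are needed. Physical models, however, are usually given in continuous time, and their convexity has to survive discretization. The forward Euler rule preserves it and remains in use for this purpose [3], but it is only first order accurate.

The exact flow of a convex vector field is known to be convex when the field is also quasi-monotone [4], [5], [6], [7], and this is the basis of convex-monotone control [8]. Quasi-monotonicity excludes even the harmonic oscillator. Without it, a convex explicit model in the given coordinates cannot in general exceed first order (Example 1). The stages of a higher order method can be kept as additional unknowns, but the tube must then enclose them too.

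Lishkova and Cannon [9] proposed to overcome this restriction with implicit models $g(x^+,x,u)=0$. They assume that a convex $g$ can be derived from a convex continuous model, and they supply a second order variational one for mechanical systems. They observe that no such guarantee is available for higher order methods. This leaves open how accurate a convex model can be, and which integrators have one.

In this paper we answer both questions. Theorem 1 shows that a regular convex implicit system has, on a bounded region and for small steps, a convex model with no discretization error and no additional variables. So does its discretization by any Runge-Kutta method with positive weights. Monotonicity, strict convexity and second derivatives are not needed. For explicit dynamics, Theorem 2 finds the sharp step sizes for the exact flow, and Theorem 3 classifies the irreducible Runge-Kutta methods that preserve convexity. Theorem 4 uses these models in a tube scheme. A replacement for the scheme of [9] is needed, because its enclosure lemma can fail in dimension two (Example 2). In the second part of the paper (Section IV) we extend the configuration-only variational model of [9] to every even order.

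Several ingredients come from earlier work. Certifying optimality by nonnegative multipliers is Mangasarian's argument [10]. Positive weights and adjoint Runge-Kutta coefficients are central to Hager's error analysis for optimal control [11]. Our convexity radius is modelled on the theory of contractivity [12]. The tube scheme adapts the fixed point certificates of Lee, Turitsyn and Slotine [13], [14], the simplex tubes of [2], and inner approximation arguments [15]. To our knowledge, the convex models, their sharp step sizes and the classification are new.

## II. Problem formulation

We call a vector-valued map *convex* if each component is jointly convex in all its arguments. Vector inequalities are componentwise. We write $|\cdot|$ for the maximum norm, and $\|\cdot\|$ for the corresponding supremum and operator norms. The matrix norm $\|\cdot\|_1$ is the largest absolute column sum.

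Consider a system with state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$,

$$f(\dot x,x,u)=0, \tag{1}$$

where $f:\mathcal D\to\mathbb R^n$ is differentiable and convex, and hence $C^1$, on an open convex set $\mathcal D$. The input is held constant on each sampling interval of length $h$.

*Assumption 1:* The operating region $\Omega$ is bounded, open and convex, with $\bar\Omega\subset\mathcal D$. The matrix $\partial f/\partial\dot x$ is invertible at every zero of $f$ in $\bar\Omega$.

We describe a discretization by an index set $T$, a mean $\langle\cdot\rangle$ and an operator $\mathcal A$, both acting on continuous functions $K:T\to\mathbb R^n$.

- For the *exact scheme*, $T=[0,1]$, $\langle K\rangle=\int_0^1K$ and $(\mathcal AK)_t=\int_0^tK$.
- For a *Runge-Kutta method* $(A,b)$ with $\sum_ib_i=1$ and nodes $c=A\mathbf 1$, we take $T=\{1,\dots,s\}$, $\langle K\rangle=\sum_ib_iK_i$ and $(\mathcal AK)_i=\sum_ja_{ij}K_j$.

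A scheme is *positive* if it is exact or if all $b_i>0$. The adjoint of $\mathcal A$ for the pairing $\langle p^TK\rangle$ is then, respectively,

$$(\mathcal A^*p)_t=\int_t^1p,\qquad(\mathcal A^*p)_j=\frac1{b_j}\sum_ib_ia_{ij}p_i .$$

A triple $(x^+,x,u)$ is a *step* if, for some $K$,

$$f\big(K_t,\;x+h(\mathcal AK)_t,\;u\big)=0\quad\text{for all }t\in T,\qquad x^+=x+h\langle K\rangle. \tag{2}$$

It is a *$\delta$-step* if $K$ can be chosen with $\|K-\langle K\rangle\|\le\delta$. Equation (1) may have several solutions $\dot x$, and this condition prevents the stages from jumping between them.

*Definition 1:* A *convex model* of a set $\Gamma$ of steps on an open convex set $\mathcal O$ is a convex map $g:\mathcal O\to\mathbb R^n$ with zero set $\Gamma\cap\mathcal O$, such that near each zero $g$ is $C^1$ and $\partial g/\partial x^+$ is invertible.

These are the properties that a tube method uses, since it linearizes only at zeros of $g$.

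## III. Proposed approach

Our constructions mix the equations by the invertible matrix

$$\Lambda_\varepsilon=(1-\varepsilon)I+\varepsilon\mathbf 1\mathbf 1^T,\qquad0\le\varepsilon<1.$$

Its rows $\lambda_j^T$ satisfy

$$|\lambda_j|=1,\qquad|p-\lambda_j|\le\varepsilon\ \Longrightarrow\ p\ge0. \tag{3}$$

Given $(x^+,x,u)$, put $w=(x^+-x)/h$ and $z=(w,x,u)$, and let $\mathcal O_h$ be the set of triples with $z\in\Omega$. Write $K=w+\xi$, where $\langle\xi\rangle=0$. The defect in (2) is

$$\mathcal F(\xi,z)_t=f\big(w+\xi_t,\;x+h(\mathcal A(w+\xi))_t,\;u\big).$$

We define the model by $n$ convex programs in $\xi$ and $r\in\mathbb R^n$:

$$g_j(x^+,x,u)=\inf\Big\{\lambda_j^Tr:\ \langle\xi\rangle=0,\ \|\xi\|\le\delta,\ \mathcal F(\xi,z)_t\le r\ \text{ for all }t\in T\Big\}. \tag{4}$$

The point of the construction is that, near the steps, these programs share a minimizer. It is the path from $x$ to $x^+$ whose defect is constant in time.

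**Theorem 1 (Existence of convex models):** Let Assumption 1 hold, let the scheme be positive, and fix $\varepsilon\in(0,1)$. There are $\delta,h_0>0$ such that, for $0<h\le h_0$, (4) is a convex model of the $\delta$-steps on $\mathcal O_h$. The constants depend on the scheme only through an upper bound on $\|\mathcal A\|$ and $\|\mathcal A^*\|$. If $\partial f/\partial\dot x$ is invertible throughout $\bar\Omega$, they can be chosen so that $g$ is $C^1$ throughout $\mathcal O_h$.

*Proof* Choose $\eta>0$ such that $C(z)=\partial f/\partial\dot x(z)$ is invertible on the compact set $\{z\in\bar\Omega:|f(z)|\le\eta\}$. Let $\Omega_1=\{z\in\Omega:|f(z)|<\eta\}$. Under the last hypothesis of the theorem, take $\eta$ so large that $\Omega_1=\Omega$. For small $\delta$ and $h$, all arguments of $f$ below lie in a fixed compact convex subset of $\mathcal D$. All estimates are uniform in $z$.

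*Step 1: convexity and location of the zeros.* The choice $\xi=0$ gives $g_j\le\lambda_j^Tf(z)+O(h)$. For any feasible $(\xi,r)$, Jensen's inequality gives

$$r\ge\langle\mathcal F(\xi,z)\rangle\ge f\big(w,\;x+h\langle\mathcal A(w+\xi)\rangle,\;u\big)=f(z)+O(h).$$

Hence $g=\Lambda_\varepsilon f(z)+O(h)$, and in particular $g$ is finite. It is convex because the constraints in (4) are jointly convex in $(\xi,r,z)$.

At a zero of $g$ we have $|f(z)|=O(h)$, and at a $\delta$-step we have $|f(z)|=O(\delta+h)$. For small $\delta$ and $h$, both imply $z\in\Omega_1$. From now on let $z\in\Omega_1$ and $C=C(z)$.

*Step 2: the path with constant defect.* Let $C_t$ and $D_t$ be the derivatives of $f$ in its first and second arguments, evaluated at the point defining $\mathcal F(\xi,z)_t$. The derivative of $\mathcal F$ with respect to $K=w+\xi$ is $C+\mathcal N$, where

$$(\mathcal NK')_t=(C_t-C)K'_t+hD_t(\mathcal AK')_t,\qquad(\mathcal N^*p)_t=(C_t-C)^Tp_t+h\big(\mathcal A^*(D^Tp)\big)_t .$$

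Put $\theta=\varepsilon/(1+\varepsilon)<1/2$. By uniform continuity of the Jacobian of $f$, we can fix $\delta$ so that, for all small $h$ and all $\|\xi\|\le\delta$,

$$2\|C^{-1}\|\,\|\mathcal N\|\le\theta,\qquad2\|C^{-T}\|\,\|\mathcal N^*\|\le\theta. \tag{5}$$

Let $\Pi p=p-\langle p\rangle$, so that $\|\Pi\|\le2$. On the ball $\{\langle\xi\rangle=0,\ \|\xi\|\le\delta\}$ consider

$$\Psi(\xi)=\xi-C^{-1}\Pi\mathcal F(\xi,z).$$

Its derivative $-C^{-1}\Pi\mathcal N$ has norm at most $\theta$. Also $\|\Psi(0)\|=O(h)$, which is at most $\delta/2$ for small $h$. Thus $\Psi$ is a contraction of the ball into its interior, with a unique fixed point $\xi(z)=O(h)$. This is the only point of the ball at which $\mathcal F(\xi,z)_t$ is independent of $t$. Call the constant value $r(z)$. By uniqueness, the triple is a $\delta$-step if and only if $r(z)=0$.

The implicit function theorem shows that $\xi$ and $r$ are $C^1$ on $\Omega_1$. Suppose $(\partial r/\partial w)w'=0$. Then $K'=w'+(\partial\xi/\partial w)w'$ satisfies $(C+\mathcal N)K'=0$. By (5), $K'=0$, and so $w'=\langle K'\rangle=0$. Thus $\partial r/\partial w$ is invertible.

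*Step 3: optimality of this path.* Evaluate $\mathcal N^*$ at $\xi(z)$. By (5), the equation

$$p=\lambda_j-C^{-T}\Pi\mathcal N^*p$$

has a solution with $\|p-\lambda_j\|\le\theta/(1-\theta)=\varepsilon$. Therefore $p_t\ge0$ for all $t$, by (3). Taking the mean of the equation gives $\langle p\rangle=\lambda_j$. Applying $C^T\Pi$ to it shows that $C^Tp+\mathcal N^*p$ is constant on $T$.

For any feasible $(\xi',r')$ in (4), the inequality $p\ge0$ and the convexity of $f$ now give

$$\begin{aligned}\lambda_j^Tr'=\langle p^Tr'\rangle&\ge\langle p^T\mathcal F(\xi',z)\rangle\\&\ge\langle p^T\mathcal F(\xi(z),z)\rangle+\big\langle(C^Tp+\mathcal N^*p)^T(\xi'-\xi(z))\big\rangle=\lambda_j^Tr(z).\end{aligned}$$

The last equality holds because $\xi'-\xi(z)$ has mean zero. Since $(\xi(z),r(z))$ is feasible, $g=\Lambda_\varepsilon r(z)$ on $\Omega_1$. Steps 1 and 2 then give all the assertions. □

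*Remark 1:* Near each zero of $f$ in $\bar\Omega$, equation (1) defines an ordinary differential equation. Its usual steps have $K-\langle K\rangle=O(h)$, so they are $\delta$-steps for small $h$. Step 2 shows conversely that every $\delta$-step has this form. The model therefore has the accuracy and the conservation laws of the scheme. Index-one systems are covered by writing each algebraic variable as the derivative of an added state.

The $s$-stage Gauss method has positive weights, is symplectic, and has order $2s$ for smooth systems [16]. The next bound, of a kind familiar from Gauss collocation [17], shows that one $h_0$ serves for the exact scheme and for all orders.

**Lemma 1:** For every Gauss method and every $k\in\mathbb R^s$, both $\|\mathcal Ak\|$ and $\|\mathcal A^*k\|$ are at most $\langle k^2\rangle^{1/2}\le\|k\|$.

*Proof* Let $P$ be the polynomial of degree less than $s$ with $P(c_i)=k_i$. Gauss quadrature is exact up to degree $2s-1$. The collocation formula and integration by parts therefore give

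$$(\mathcal Ak)_i=\int_0^{c_i}P,\qquad(\mathcal A^*k)_i=\int_{c_i}^1P,\qquad\int_0^1P^2=\langle k^2\rangle. \tag{6}$$

The Cauchy-Schwarz inequality completes the proof. □

### A. Sharp step sizes for explicit dynamics

Now consider

$$\dot x=F(x,u),\qquad\|\partial F/\partial x\|_1\le L, \tag{7}$$

where $F$ is differentiable and convex on an open convex set, and the bound holds on that set. Let $\varphi_t(x,u)$ denote the flow.

**Theorem 2 (Sharp step sizes):**

(a) If $hL<\ln2$ and $\varepsilon=e^{hL}-1$, then $\Lambda_\varepsilon\varphi_h$ is convex on every open convex set on which it is defined. Thus the sampled system is explicit and convex in the coordinates $\Lambda_\varepsilon x$.

(b) If $hL<\ln4$ and $\varepsilon=e^{hL/2}-1$, then

$$g(x^+,x,u)=\Lambda_\varepsilon\big(\varphi_{h/2}(x,u)-\varphi_{-h/2}(x^+,u)\big)$$

is a convex model of the exact steps on every open convex set on which it is defined.

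(c) If $hL>\ln2$, there is a smooth system (7) with $n=3$ for which no invertible matrix $\Lambda$ makes $\Lambda\varphi_h$ convex. If $hL>\ln4$, there is a smooth system (7) with $n=3$, defined on a half-space, with an exact step near which no convex model exists.

*Proof* (a) Along a trajectory $x(t)$ with input $u$, let $D(t)$ and $E(t)$ be the derivatives of $F$ in $x$ and $u$. Solve $-\dot p=D^Tp$ with $p(h)=\lambda_j$. Since $\|D^T\|=\|D\|_1\le L$, Gronwall's inequality gives $|p(t)-\lambda_j|\le e^{hL}-1$ on $[0,h]$. Hence $p(t)\ge0$. For any other trajectory $x'(t)$ with input $u'$,

$$\frac d{dt}\,p^T(x'-x)=p^T\big(F(x',u')-F(x,u)-D(x'-x)\big)\ge p^TE(u'-u).$$

Integrating shows that $\lambda_j^T\varphi_h$ has a supporting affine minorant at every point, so it is convex.

(b) The function $y(t)=-x(-t)$ solves $\dot y=F(-y,u)$, which is also a convex system with constant $L$. By (a), both $\Lambda_\varepsilon\varphi_{h/2}$ and $-\Lambda_\varepsilon\varphi_{-h/2}$ are convex. The zero set and the invertibility of $\partial g/\partial x^+$ follow from the group property of the flow.

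Part (c) is proved in the Appendix. □

### B. Classification of Runge-Kutta methods

In this subsection $F$ is defined on all of $\mathbb R^{n+m}$. The following lemma is also used in Section IV.

**Lemma 2:** Let $\omega_i>0$ and $B\in\mathbb R^{s\times s}$ satisfy $L\sum_i\omega_i|B_{ij}|\le\theta\omega_j$ for all $j$, where $\theta<1/2$. Let $Y_1,\dots,Y_s$ and $u$ be affine functions of a vector parameter. Then the equations

$$X_i=Y_i+\sum_jB_{ij}F(X_j,u)$$

have a unique solution, which is $C^1$ in the parameter. For $\varepsilon=\theta/(1-\theta)$, the map $\Lambda_\varepsilon\sum_i\omega_iF(X_i,u)$ is convex in the parameter.

*Proof* The right-hand side is a $\theta$-contraction in the norm $\sum_i\omega_i|X_i|_1$, which gives the first assertion. Let $D_i,E_i$ be the derivatives of $F$ at $(X_i,u)$, and let $\lambda^T$ be a row of $\Lambda_\varepsilon$. The equations

$$\omega_jp_j=\omega_j\lambda+\sum_i\omega_iB_{ij}D_i^Tp_i$$

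have a solution with $|p_j-\lambda|\le\varepsilon$, so $p_j\ge0$. Write $F_i=F(X_i,u)$, and let $\Delta$ denote the change on passing to any other parameter value. Convexity gives $\Delta F_i\ge D_i\Delta X_i+E_i\Delta u$. Hence

$$\sum_j\omega_j\lambda^T\Delta F_j=\sum_i\omega_ip_i^T\Big(\Delta F_i-D_i\sum_jB_{ij}\Delta F_j\Big)\ge\sum_i\omega_ip_i^T(D_i\Delta Y_i+E_i\Delta u).$$

This again provides a supporting affine minorant. □

A solution of the stage equations is *regular* if their Jacobian with respect to the stages is invertible. It then lies on a local branch $x^+=\Phi(x,u)$. The *convexity radius* $\mathcal R$ of a method is the supremum of the numbers $\rho\geq0$ with the following property: for every smooth system (7), in any dimensions and with $hL\le\rho$, the branch through each regular solution has a convex model near that solution.

We use the standard notion of an *irreducible* method [18, Sec. IV.12], which excludes duplicated and unused stages:

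- (I1) If $W$ is the space of vectors constant on the blocks of a partition of the stages, and $AW\subseteq W$, then $W=\mathbb R^s$.
- (I2) There is no nonempty set $I$ of stages with $b_i=0$ and $a_{ji}=0$ for all $i\in I$ and $j\notin I$.

**Theorem 3 (Classification and order barriers):** For an irreducible Runge-Kutta method:

(a) $\mathcal R>0$ if and only if all $b_i>0$. In that case $\Lambda_\varepsilon\Phi$ is convex on $\mathbb R^{n+m}$ whenever $\theta=hL\|\mathcal A^*\|<1/2$ and $\varepsilon=\theta/(1-\theta)$.

(b) $\mathcal R=\infty$ if and only if all $b_i>0$ and $A=cb^T$.

(c) A method with $\mathcal R=\infty$ has order at most two, and the only symplectic one is the implicit midpoint rule. An explicit method with $\mathcal R>0$ has order at most four.

*Proof* Sufficiency in (a) is Lemma 2 with $\omega=b$, $B=hA$ and $Y_i=x$. The model is $g=\Lambda_\varepsilon(\Phi(x,u)-x^+)$.

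If $A=cb^T$, the stage values are $x+c_i(x^+-x)$, and

$$g=x-x^++h\sum_ib_iF\big(x+c_i(x^+-x),u\big)$$

is convex for every $h$. The Jacobian of the stage equations has determinant $\det(I-h\sum_ib_ic_iD_i)=\det(-\partial g/\partial x^+)$. So $g$ is a convex model near each regular solution. Necessity in (a) and (b) is proved in the Appendix.

For (c), $A=cb^T$ implies $b^TAc=(b^Tc)^2$. This is incompatible with the third order conditions $b^Tc=1/2$ and $b^TAc=1/6$. An irreducible method is symplectic exactly when $b_ia_{ij}+b_ja_{ji}=b_ib_j$ for all $i,j$ [16, Ch. VI]. With $A=cb^T$ this forces $c_i=1/2$ for all $i$, and (I1) then gives $s=1$.

The last assertion is a classical consequence of positive weights (see [12]). The conditions for order five give

$$\sum_ib_i\big((Ac)_i-c_i^2/2\big)^2=\tfrac1{20}-\tfrac1{10}+\tfrac1{20}=0.$$

In an explicit method, the first stage with $c_i\ne0$ has $(Ac)_i=0$, so the sum is positive. □

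The classical fourth order method has positive weights and $\|\mathcal A^*\|=1$. It and all Gauss methods are therefore convex in the coordinates $\Lambda_\varepsilon x$ when $hL<1/2$.

*Remark 2:* These results also apply to the difference-of-convex systems $\dot x=F^+-F^-$ of [1], [2], [3]. Consider the convex system $\dot y=F^+(y-y',u)$, $\dot y'=F^-(y-y',u)$, started from $(x,0)$. If it satisfies the hypotheses of Theorem 2(a) or 3(a), we obtain $2n$ convex functions of $(x,u)$. The first $n$ minus the last $n$ equal $(1-\varepsilon)x^+$. This decomposes the exact or high order step without any curvature estimate.

### C. Feasibility and stability guarantees

Let $g$ be any convex model on $\mathcal O$. Let $\mathcal Z\subset\mathcal O$ and $\mathcal X_N$ be compact polytopes, and let $Q,R,Q_N$ be positive definite. For a given $x_0$, consider

$$\begin{aligned}\min\quad&J=\sum_{k=0}^{N-1}\big(\|x_k\|_Q^2+\|u_k\|_R^2\big)+\|x_N\|_{Q_N}^2\\\text{subject to}\quad&\zeta_k=(x_{k+1},x_k,u_k)\in\mathcal Z,\quad g(\zeta_k)=0,\quad x_N\in\mathcal X_N.\end{aligned} \tag{8}$$

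Linearizing about a feasible seed $\zeta^0$ gives

$$g(x^+,x,u)=C_k\big(x^+-\ell_k(x,u)\big)+e_k(x^+,x,u).$$

Here $C_k=\partial g/\partial x^+(\zeta_k^0)$, the map $\ell_k$ is affine, and the error $e_k$ is convex and nonnegative.

Fix a simplex $\Sigma$ with the origin in its interior. The tube sections are $S_k=y_k+\alpha_k\Sigma$, with vertices $v_k^0,\dots,v_k^n$ and with $S_0=\{x_0\}$. Let $d_0=0$, let $d_1,\dots,d_n$ be the unit vectors, and put

$$v_k^{ij}=\ell_k(v_k^i,u_k)-\tau_kC_k^{-1}d_j,\qquad\zeta_k^{ij}=(v_k^{ij},v_k^i,u_k).$$

We solve the following convex program in $u_k$, $y_k$, $\alpha_k\ge0$ and $\tau_k\ge0$:

$$\begin{aligned}\min\quad&\sum_{k=0}^{N-1}\Big(\max_i\|v_k^i\|_Q^2+\|u_k\|_R^2\Big)+\max_i\|v_N^i\|_{Q_N}^2\\\text{subject to}\quad&\zeta_k^{ij}\in\mathcal Z,\quad v_k^{ij}\in S_{k+1},\quad\mathbf 1^Te_k(\zeta_k^{ij})\le\tau_k\quad\text{for all }i,j,k,\\&S_N\subseteq\mathcal X_N.\end{aligned} \tag{9}$$

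**Lemma 3:** At any feasible point of (9), each $x\in S_k$ has a successor $x^+\in S_{k+1}$ with $(x^+,x,u_k)\in\mathcal Z$ and $g(x^+,x,u_k)=0$.

*Proof* For $d$ in the simplex $\{d\ge0,\ \mathbf 1^Td\le\tau_k\}$, let $\zeta(d)=(\ell_k(x,u_k)-C_k^{-1}d,\;x,\;u_k)$. This is a convex combination of the points $\zeta_k^{ij}$. Hence it lies in $\mathcal Z$, its first entry lies in $S_{k+1}$, and $d\mapsto e_k(\zeta(d))$ maps the simplex continuously into itself. Brouwer's theorem provides a fixed point, at which $g(\zeta(d))=-d+e_k(\zeta(d))=0$. □

One iteration solves (9) and takes as the new seed a trajectory from $x_0$ supplied by Lemma 3.

**Theorem 4 (Feasibility and convergence):** Suppose that the first seed is feasible for (8).

(a) Each program (9) has a solution, each seed is feasible for (8), and $J$ is nonincreasing.

(b) Let $\bar\zeta$ be an accumulation point of the seeds. Suppose that some trajectory from $x_0$ of the dynamics linearized at $\bar\zeta$ lies in the interiors of $\mathcal Z$ and $\mathcal X_N$. Then $\bar\zeta$ is a Karush-Kuhn-Tucker point of (8).

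(c) Suppose that each $(x,u)$ determines at most one zero of $g$ in $\mathcal Z$, and that the plant moves to it. Suppose also that each $x\in\mathcal X_N$ admits such a zero with $x^+\in\mathcal X_N$ and $\|x^+\|^2_{Q_N}+\|x\|_Q^2+\|u\|_R^2\le\|x\|^2_{Q_N}$. Then receding horizon control, with any finite number of iterations per sample, is recursively feasible, and the state and input converge to zero.

*Proof* (a) The seed, with $\alpha_k=\tau_k=0$, is feasible for (9) with cost $J(\zeta^0)$. The sublevel sets of (9) are compact, so the minimum is attained. The new seed lies in the tube, and its cost is at most that minimum.

(b) It suffices to show that $\bar\zeta$ solves the quadratic program obtained by linearizing $g$ in (8). If it does not, convexity and the interior point hypothesis provide a strictly feasible linearized trajectory of smaller cost. For a seed $\zeta^0$ near $\bar\zeta$, apply the inputs of that trajectory to the linearization at $\zeta^0$, and call the result $\tilde\zeta$.

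By continuity and convexity, there is $\mu>0$ such that the following holds for all such seeds and all $t\in(0,1]$. The linearized trajectory $(1-t)\zeta^0+t\tilde\zeta$ satisfies the set constraints with margin $\mu t$, and has cost at most $J(\zeta^0)-\mu t$.

Centre a tube on this trajectory, with $\tau_k=\nu t$, $\alpha_0=0$ and $\alpha_{k+1}=\beta(\alpha_k+\tau_k)$. A large constant $\beta$ ensures $v_k^{ij}\in S_{k+1}$. All section radii are then $O(\nu t)$. For a small fixed $\nu>0$, the set constraints in (9) hold and its cost is at most $J(\zeta^0)-\mu t/2$.

Since $g$ is $C^1$ near each $\bar\zeta_k$, we have $e_k(\zeta_k^{ij})=o(t)$ uniformly in the seed. So the remaining constraints hold for a small fixed $t$. The cost therefore falls by a fixed amount infinitely often, contradicting $J\ge0$.

(c) Shift the last seed and append the terminal step. This gives a feasible seed at the next sample, whose cost is smaller by at least the stage cost just incurred. By (a), the closed-loop stage costs are summable. □

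*Remark 3:* For the Runge-Kutta model (4), no nested optimization is needed. In each of the $N(n+1)^2$ error constraints, replace $\mathbf 1^Tg$ by $\mathbf 1^T\Lambda_\varepsilon r$ and add the constraints of (4) on new variables $(\xi,r)$. This implies the original constraint and, by Step 3, is equivalent to it near the zeros of $g$. Theorem 4 is therefore unaffected, and the program contains $sN(n+1)^2$ copies of $f\le r$. For the exact scheme, evaluating $g$ requires solving differential equations, and Theorem 4 then concerns the continuous time plant itself at the sampling instants.

## IV. Proposed variational reformulation

For the Lagrangian $\frac12\dot q^TM\dot q-V(q)$ with control force $u$, the equation of motion is

$$\ddot q=F(q,u)=M^{-1}\big(u-\nabla V(q)\big).$$

*Assumption 2:* $F$ is differentiable and convex on the whole space, and $\|\partial F/\partial q\|_1\le L$.

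The Gauss methods are variational integrators [19], so their forced discrete Noether theorem is available to any model with the same trajectories. We eliminate both their stages and their velocities. Put

$$\omega=A^Tb,\qquad B=A^2-c\,\omega^T.$$

By (6), $\omega_i=b_i(1-c_i)>0$. Expressing the stages through both endpoints, as in [20], define

$$X_i=q+c_i(q'-q)+h^2\sum_jB_{ij}F(X_j,u),\qquad G(q',q,u)=\sum_i\omega_iF(X_i,u). \tag{10}$$

**Theorem 5 (Variational models of every even order):** Let Assumption 2 hold, let $h^2L<1$, and put $\varepsilon=h^2L/(2-h^2L)$. For every $s\ge1$, the map

$$g=\Lambda_\varepsilon\Big(h^2G(q^+,q,u^+)+h^2G(q^-,q,u^-)-q^++2q-q^-\Big) \tag{11}$$

is well defined, $C^1$ and convex on the whole space, and $\partial g/\partial q^+$ is invertible. It vanishes exactly when $q^-,q,q^+$ are consecutive configurations of the $s$-stage Gauss method with inputs $u^-,u^+$.

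*Proof* We first show that

$$\sum_i\omega_i|B_{ij}|\le\omega_j/2\quad\text{for all }j. \tag{12}$$

For $s=1$ we have $B=0$. Let $s\ge2$, fix $j$, and put $k_i=(1-c_i)\operatorname{sign}B_{ij}$. As an operator $B=\mathcal A\Pi\mathcal A$, and $\Pi$ is self-adjoint. The left-hand side of (12) is therefore $b_j(\mathcal A^*\Pi\mathcal A^*k)_j$.

Let $P$ interpolate $k$ as in Lemma 1, and put $S(t)=\int_t^1P$. Then $\|P\|_{L^2}^2\le\sum_ib_i(1-c_i)^2=1/3$. Let $\mathsf L_s$ be the shifted Legendre polynomial of degree $s$, normalized by $\mathsf L_s(1)=1$. It vanishes at the nodes and satisfies $|\mathsf L_s|\le1$ on $[0,1]$. If $\gamma$ is its coefficient in the Legendre expansion of $S$, the interpolant of $\Pi\mathcal A^*k$ is

$$U=S-\int_0^1S-\gamma\mathsf L_s .$$

We bound the two parts of $U$. First,

$$\Big|S(t)-\int_0^1S\Big|=\Big|\int_0^1(1_{\{\tau>t\}}-\tau)P(\tau)\,d\tau\Big|\le\frac{\|P\|_{L^2}}{\sqrt3}\le\frac13 .$$

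Second, the coefficient of $\mathsf L_{s-1}$ in $P=-S'$ is $-2(2s-1)\gamma$, and $\|\mathsf L_{s-1}\|_{L^2}^2=1/(2s-1)$. Hence $2\sqrt{2s-1}\,|\gamma|\le\|P\|_{L^2}$, which gives $|\gamma|\le1/6$. Thus $|U|\le1/2$. By (6), the left-hand side of (12) equals $b_j\int_{c_j}^1U\le\omega_j/2$.

Lemma 2 now applies to (10) with $\theta=h^2L/2$. It shows that $\Lambda_\varepsilon G$, and hence $g$, is $C^1$ and convex. Differentiating (10) and using its contraction property gives

$$\|h^2\,\partial G/\partial q'\|_1\le\frac{h^2L}{1-\theta}\sum_ib_ic_i(1-c_i)\le\frac12,$$

so $\partial g/\partial q^+$ is invertible.

Finally, Gauss methods are symmetric, so the step preceding a state $(q,v)$ is the step of length $-h$ from it. Eliminating the velocity stages from the steps of length $\pm h$ gives

$$X_i^\pm=q\pm hc_iv+h^2\sum_j(A^2)_{ij}F(X_j^\pm,u^\pm),\qquad q^\pm=q\pm hv+h^2\sum_j\omega_jF(X_j^\pm,u^\pm).$$

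These equations are equivalent to (10) together with $\pm hv=q^\pm-q-h^2G(q^\pm,q,u^\pm)$. A common velocity $v$ exists exactly when (11) vanishes. □

For $s=1$ we may take $\varepsilon=0$, and (11) is the midpoint model of [9]. Raising the order leaves the number of equations and of arguments unchanged.

## V. Examples

**Example 1** For $\dot x_1=u^2$ and $\dot x_2=-x_1$, the exact step has $x_2^+=x_2-hx_1-h^2u^2/2$. Its second difference over $u=-1,0,1$ is $-h^2$, whereas that of a convex function is nonnegative. Every convex explicit model in these coordinates thus has local error at least $h^2/4$. In contrast, the implicit model

$$x_1+hu^2-x_1^+=0,\qquad x_2-\tfrac h2(x_1+x_1^+)-x_2^+=0$$

is convex and exact.

**Example 2** Lemma 1 of [9] infers a zero of $g$ in a tube section from one point at which $g\le0$ and another at which its linearization is nonnegative. Take $g=(x_1^++x_2^+,\;x_1^+-x_2^+)$ with the zero seed. Then $g(-1,1)\le0$ and $g(1,1)\ge0$, but the box $[-1,1]\times\{1\}$ contains no zero. This is why we use Lemma 3.

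**Example 3** After reversing the signs of $q$ and $u$, the Fermi-Pasta-Ulam example of [9] has

$$F_i=u_i-1250(q_1+q_2)+3q_i^2,\qquad|q|\le10,\quad|u|\le33,\quad h=10^{-2}.$$

Continue $q_i^2$ by its tangents beyond $|q_i|=20$. Then Assumption 2 holds with $L=2620$, and $h^2L=0.262$.

The continuation does not affect admissible steps. Lemma 1 and the orthogonality of $\Pi$ give $\|B\|\le1$, and $h^2|F|<5.2$ for $|q|\le20$. The contraction (10) therefore keeps all stages in that box. At the step size used in [9], Theorem 5 gives convex variational models of every even order, with $\varepsilon<0.151$.

## VI. Conclusion

On bounded regions and for short sampling intervals, regular convex dynamics have an exact convex implicit model. Every Runge-Kutta method with positive weights has one too, so convexity is compatible with symplectic integration of arbitrarily high order. For explicit dynamics the exact flow has the sharp thresholds $hL=\ln2$ and $hL=\ln4$. Among irreducible Runge-Kutta methods, a step restriction is unavoidable above order two. The resulting tube scheme keeps every iterate feasible. It enforces constraints at the sampling instants and, under a constraint qualification, guarantees first order optimality of its accumulation points. We have not assessed its numerical performance.

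## Appendix

The negative results use one obstruction and one device for detecting it.

**Lemma 4:** If the graph of a $C^2$ map $x^+=\Phi(z)$, $z=(x,u)$, has a convex model near $(\Phi(z_0),z_0)$, then the vectors $\lambda$ with $\nabla^2(\lambda^T\Phi)(z_0)\succeq0$ span $\mathbb R^n$.

*Proof* Convexity gives, with derivatives taken at the base point,

$$0=g_j(\Phi(z),z)\ge\frac{\partial g_j}{\partial x^+}\big(\Phi(z)-\Phi(z_0)\big)+\frac{\partial g_j}{\partial z}(z-z_0).$$

The right-hand side has a local maximum at $z_0$. Every row of the invertible matrix $-\partial g/\partial x^+$ therefore has the stated property. □

A *probe* is a function $\chi(\sigma+u)+\chi(\sigma-u)$. Here $\sigma$ is a linear function of the state, $u$ is a scalar input used by no other probe, and $\chi$ is smooth and convex with compactly supported $\chi''$. A probe is convex and globally Lipschitz. At $u=0$, its first and second derivatives in $u$ are $0$ and $2\chi''(\sigma)$.

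### A. Proof of Theorem 2(c)

Rescale time so that $L=1$. Both examples have the form

$$\dot\sigma=1,\qquad\dot y_k=H_k(a,\sigma)+\pi_k,\quad k=1,2,\qquad a=y_1-y_2,$$

where $\pi_1$ and $\pi_2$ are sums of the same probes with separate inputs. We will have $\|\partial H/\partial y\|_1\le1$ and bounded derivatives in $\sigma$. Replacing the state $\sigma$ by a large positive multiple then gives (7) with $L=1$.

At $u=0$ the probes cancel in $\dot a$, and the first variation of the trajectory in $u$ vanishes. Let $p$ solve $-\dot p=(\partial H/\partial y)^Tp$, with terminal value $\lambda_y$, the $y$-part of $\lambda$. For the input of a probe in equation $k$, variation of constants gives

$$\frac{\partial^2}{\partial u^2}\lambda^T\varphi_h=2\int p_k(t)\,\chi''(\sigma(t))\,dt. \tag{13}$$

Introduce the idempotent matrices

$$J_1=\begin{bmatrix}0&0\\-1&1\end{bmatrix},\qquad J_2=\begin{bmatrix}1&-1\\0&0\end{bmatrix}.$$

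For $p=(\alpha,\beta)$, put

$$\mathcal M_\tau p=\big(e^{\tau J_1^T}p,\;e^{\tau J_2^T}p\big)=\big(\alpha-(e^\tau-1)\beta,\ \ e^\tau\beta,\ \ e^\tau\alpha,\ \ \beta-(e^\tau-1)\alpha\big).$$

If $\mathcal M_\tau p\ge0$, then $\alpha,\beta\ge0$ and $(2-e^\tau)(\alpha+\beta)\ge0$. For $\tau>\ln2$ this forces $p=0$. By compactness of the unit circle, the same implication holds for every linear map close enough to $\mathcal M_\tau$.

Fix a smooth convex function $\psi$ with $\psi(\rho)=-1$ for $\rho\le-2$ and $\psi(\rho)=\rho$ for $\rho\ge0$. It is obtained by mollifying $\max(-1,\rho)$.

*The case $h>\ln2$.* Take $H_1=\psi(a)$ and $H_2=\psi(a)-a$. Since $0\le\psi'\le1$, we have $\|\partial H/\partial y\|_1=1$. At $u=0$, $\dot a=a$. The trajectories from $\sigma=0$ with $a=-3$ and with $a=1$ have constant Jacobians $J_1$ and $J_2$, respectively.

Use one probe in each equation, with $2\chi''$ a probability density concentrated near the left end of $[0,h]$. As functions of $\lambda_y$, the four quantities (13) on these two trajectories are arbitrarily close to $\mathcal M_h$. Convexity of $\lambda^T\varphi_h$ therefore forces $\lambda_y=0$, so no invertible $\Lambda$ exists.

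*The case $h>\ln4$.* On the half-space $a>0$, take the convex perspective functions

$$H_1=a\,\psi(-\sigma/a),\qquad H_2=a\,\psi(\sigma/a)-\sigma .$$

Let $\nu(\rho)=\rho\psi'(\rho)-\psi(\rho)$. It equals $1$ for $\rho\le-2$ and $0$ for $\rho\ge0$, and it decreases in between because $\nu'=\rho\psi''$. We have

$$\partial H/\partial y=\nu(\sigma/a)J_1-\nu(-\sigma/a)J_2 .$$

At most one term is nonzero, so the 1-norm is at most one.

Consider the trajectory on $[-h/2,h/2]$ with $u=0$, $\sigma=t$ and $a(0)=\eta>0$. The ratio $\dot a/a=\psi(-\rho)-\psi(\rho)+\rho$, where $\rho=\sigma/a$, is a bounded function of $\rho$. Hence $a$ stays positive and is $O(\eta)$. Outside an interval of length $O(\eta)$, the Jacobian is $J_1$ for $t<0$ and $-J_2$ for $t>0$.

Use two probes in each equation, with densities $2\chi''$ concentrated near the two ends of the time interval. As functions of $p(0)$, the four quantities (13) tend to $\mathcal M_{h/2}$ as $\eta$ and the widths of the densities tend to zero. For small enough values, they are all nonnegative only if $p(0)=0$, that is, only if $\lambda_y=0$. Lemma 4 excludes a convex model. □

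### B. Proof of necessity in Theorem 3

**Lemma 5:** Let (I1) hold. Fix a stage $j$ and a number $d$ with $a_{jj}d\ne1$, and put $\gamma=b_jd/(1-a_{jj}d)$. If the numbers $b_i+\gamma a_{ji}$, $i=1,\dots,s$, include both a positive and a negative one, then $\mathcal R\le|d|$.

*Proof* Take $h=1$ and start all states at zero. We first construct a strictly triangular system with smooth, convex, Lipschitz right-hand side, and a linear output $\sigma$ whose stage values $\sigma_1,\dots,\sigma_s$ are distinct.

Begin with the single equation $\dot\vartheta_1=0$. Given a system in $\vartheta$, partition the stages by equality of their values. Choose a linear output $\sigma$ that induces the same partition, and let $W$ be the space of vectors constant on its blocks. The vectors $(\phi(\sigma_i))_i$, with $\phi$ smooth, convex and Lipschitz, span $W$. This is because every smooth compactly supported function is a difference of two such functions.

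If $W\ne\mathbb R^s$, then (I1) gives such a $\phi$ with $A(\phi(\sigma_i))_i\notin W$. Appending a state with derivative $\phi(\sigma)$ strictly refines the partition. After at most $s-1$ additions, the stage values are distinct.

Next let $H(y,\sigma)$ be a mollification, on a small scale, of

$$\max_i\big\{d\,1_{\{i=j\}}\,y+\sigma_i\sigma-\sigma_i^2/2\big\}.$$

Only the $i$th piece is active near $(0,\sigma_i)$. So $H$ is smooth, convex and Lipschitz, with $|\partial H/\partial y|\le|d|$ and $\partial H/\partial y(0,\sigma_i)=d\,1_{\{i=j\}}$. Let $\pi(\sigma,u)$ be a sum of $s$ probes with $2\chi_i''(\sigma_l)=1_{\{i=l\}}$. Append the equations

$$\dot y=H(y-\bar y,\sigma)+\pi(\sigma,u),\qquad\dot{\bar y}=H(0,\sigma)+\pi(\sigma,0).$$

At $u=0$ the stage equations have a solution on which $y$ and $\bar y$ agree. It is regular, since their Jacobian is block triangular with determinant $1-a_{jj}d$.

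The first derivatives of the stages in $u_i$ vanish there. The second derivatives $k_l$ of the stage slopes of $y$ satisfy

$$k_l=1_{\{l=i\}}+1_{\{l=j\}}\,d\,(Ak)_j .$$

Hence $(Ak)_j=a_{ji}/(1-a_{jj}d)$, and

$$\partial^2y^+/\partial u_i^2=b^Tk=b_i+\gamma a_{ji}.$$

These numbers take both signs, and no other state depends on $u$. Every $\lambda$ in Lemma 4 thus has zero $y$-component, and no convex model exists near this step.

Finally, multiply the states $\vartheta_1,\vartheta_2,\dots$ by constants $M_1\gg M_2\gg\dots\gg1$. This preserves convexity and commutes with the method. It makes the corresponding columns of the state Jacobian arbitrarily small, while the columns for $y$ and $\bar y$ have 1-norm at most $|d|$. The example therefore satisfies (7) for any prescribed $L>|d|$. □

If some weight is negative, Lemma 5 with $d=0$ gives $\mathcal R=0$, since the weights sum to one.

Suppose the weights are nonnegative and some vanish. By (I2) there are $i,j$ with $b_i=0$, $b_j>0$ and $a_{ji}\ne0$. For arbitrarily small $d$ with $da_{ji}<0$, we have $b_i+\gamma a_{ji}<0<b_j+\gamma a_{jj}$. Again $\mathcal R=0$, which completes (a).

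Suppose finally that all weights are positive and $A\ne cb^T$. For some $j$, the ratios $a_{ji}/b_i$ are not all equal. Choose $\rho\notin\{0,\,a_{jj}/b_j\}$ strictly between the smallest and the largest of them. Put $\gamma=-1/\rho$ and $d=\gamma/(b_j+\gamma a_{jj})$, which are related as in Lemma 5. The numbers $b_i+\gamma a_{ji}=b_i(\rho-a_{ji}/b_i)/\rho$ take both signs. Hence $\mathcal R\le|d|<\infty$, which completes (b). □
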